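\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Linf}{\mathcal{L}_\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\seeapp}{\noindent\textit{Proof.} See Appendix~\ref{sec:proofs}.\qed\medskip}

\title{On $\Linf$ string stability of nonlinear heterogeneous platoon systems with unbounded and singular couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study disturbance $\Linf$ string stability of nearest-neighbor platoons whose couplings need not be globally Lipschitz. We prove that it follows from two properties. One is a dissipation inequality for the segments of the platoon, with locally bounded boundary terms. The other is an Osgood bound on how fast the local energy changes relative to the local dissipation. No diagonal dominance or small-gain condition is needed, and the theorem of Monteil, Russo and Shorten is a special case. The Osgood condition is sharp in the class of time-dependent couplings.

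We then consider identical double integrators with unconstrained inputs, linear feedback from the leader, and a linear speed coupling that is no stronger to the rear than to the front. Collisions are opposed by a singular barrier force that grows at most linearly at large gaps. For all positive leader gains, this platoon is globally string stable, with a minimum gap independent of its length, if and only if the barrier acts symmetrically on the two vehicles it separates.
\end{abstract}

\section{Introduction}

In a platoon, a line of automated vehicles follows a leader, and each vehicle regulates its motion from the states of its neighbors and possibly that of the leader. Stability of each finite platoon is not enough for a safe design, since the errors may grow with the number of vehicles. String stability \citep{SH} asks for bounds that do not depend on this number. Its disturbance $\Linf$ version \citep{BJ} bounds the largest error when every vehicle is persistently disturbed.

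A main reason to bound the largest error is to prevent collisions. A natural way to prevent them for disturbances of any size is to use a repulsive coupling that blows up as the gap closes. Such a coupling has no global Lipschitz constant, so there is no a priori limit on the speed at which a perturbation travels. The energy injected into many vehicles could then gather at one of them before it is dissipated. This paper gives conditions that exclude this, and examples in which string stability is lost.

\subsection*{Literature review}

The closest work is that of \citet{MRS}. They prove disturbance $\Linf$ string stability of nonlinear, heterogeneous, asymmetrically coupled platoons under two requirements on the Jacobian. Its off-diagonal blocks must be globally bounded, and the matrix measure of each diagonal block must dominate that bound. \citet{XRM} treat general graphs and delays under a pointwise row dominance condition. Conditions based on local Lyapunov functions are given by \citet{BK} and \citet{Silva}, and in discrete time by \citet{Zhou}. Small-gain theorems for infinite networks are proved by \citet{MKG}. In these results the decay of each subsystem has to outweigh the influence of its neighbors, so a cancellation between the two ends of a link is not used. Passivity arguments \citep{Knorn} do use this cancellation, but their bounds involve sums over the whole platoon.

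Singular feedback has been used for collision avoidance in several ways. \citet{Verginis} enforce prescribed error envelopes. \citet{CKP} use singular interactions and obtain energy estimates that depend on the number of vehicles. \citet{BB} and \citet{TBB} obtain length-independent bounds for particular predecessor-following funnel controllers with speed-dependent spacing. For linear platoons without feedback from the leader's position, asymmetric position coupling is known to be harmful \citep{MHS,HKA}. With bounded couplings, on the other hand, the test of \citet{MRS} tolerates any asymmetry once the leader feedback is strong enough.

Some ideas in our proofs come from other fields. Control of the energy per particle over long windows goes back to the study of infinite particle systems, in particular to \citet{DF} for hard-core interactions. Related estimates for dissipative equations on unbounded domains are in \citet{GS} and in \citet{Zelik}, where the size of the window depends on the size of the solution. Testing a monotone map against small vectors is the device behind local boundedness of monotone operators \citep{Rock}. Our instability mechanism is the classical speed amplification in collisions along a chain of decreasing masses \citep{Kerwin}.

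\subsection*{Contribution of this paper}

The contributions are the following.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main} derives string stability from a segment dissipation inequality and an Osgood condition. The boundary terms of the inequality may grow arbitrarily fast. The result contains Theorem~1 of \citet{MRS}. In particular, their two requirements can be replaced by uniform contraction in one $p$-norm, $1<p<\infty$, and a local bound on the couplings (Corollary~\ref{cor:contr}).
\item[(ii)] Theorem~\ref{thm:sharp} shows that the Osgood condition cannot be weakened when the couplings may depend on time.
\item[(iii)] Theorem~\ref{thm:sym} concerns heterogeneous double integrators under a Lipschitz protocol with a suitable quadratic Lyapunov function. Symmetric monotone position couplings of finitely many types can be added without losing string stability, however stiff or singular they are. Barriers then give a minimum gap that is independent of the platoon length.
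\item[(iv)] Theorem~\ref{thm:asym} shows that uniformly asymmetric barriers, with at most linear growth at large gaps, amplify a sufficiently large speed error exponentially along the string, whatever the leader gains. For identical vehicles with a linear nominal protocol, (iii) and (iv) give a necessary and sufficient condition (Corollary~\ref{cor:iff}).
\end{enumerate}

\section{Notation and problem formulation}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the matrix norm it induces, and $s_+:=\max\{s,0\}$. For $Z=(z_1,\dots,z_N)$ with $z_i\in\R^n$, we set $|Z|_p:=(\sum_i|z_i|^p)^{1/p}$ and $|Z|_\infty:=\max_i|z_i|$. The matrix measure induced by $|\cdot|_p$ is $\mu_p$; see Appendix~\ref{sec:tools}. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

A \emph{segment} is a nonempty set $I\subseteq\{1,\dots,N\}$ of consecutive indices, and $\#I$ is its size. For $2\le i\le N$, \emph{link} $i$ joins vehicles $i-1$ and $i$. The boundary $\partial I$ is the set of links with exactly one vehicle in $I$, so it has at most two elements. The vector $Z^I$ is obtained from $Z$ by setting $z_i=0$ for $i\notin I$. Constants and comparison functions without a vehicle index are independent of $i$ and $N$. The constant $C$ may change from line to line.

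\subsection{System description}

The model of \citet{MRS} consists of $N\ge2$ vehicles behind a leader with state $x_0$:
\begin{equation}\label{eq:model}
\dot x_i=f_i(x_i)+h_{i,i-1}(t,x_{i-1},x_i)+\eps_ih_{i,i+1}(t,x_{i+1},x_i)+h_i^{(0)}(t,x_i,x_0)+d_i .
\end{equation}
Here $x_i\in\R^n$, $h_{N,N+1}=0$, and $\eps_i\in[0,1]$ weights the coupling to the vehicle behind. The disturbances are piecewise continuous, and $D:=\max_i\sup_t|d_i(t)|$ is finite.

Let the desired configuration $(y_1^*(t),\dots,y_N^*(t))$ be a solution of \eqref{eq:model} without disturbances. The errors $z_i:=x_i-y_i^*$ obey
\begin{equation}\label{eq:err}
\dot z_i=G_i(t,Z)+d_i,\qquad G_i(t,0)=0,
\end{equation}
where $G_i$ depends on $Z$ only through $z_{i-1},z_i,z_{i+1}$. A \emph{platoon system} is a family of systems \eqref{eq:err}, one for each $N$. We assume that $G=(G_1,\dots,G_N)$ is piecewise continuous in $t$ and locally Lipschitz in $Z$ on an open set $\Omega\subseteq\R^{nN}$ containing $0$.

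\subsection{Control goals}

When the couplings are singular, a state near the boundary of $\Omega$ must count as large. We therefore measure the error by a continuous function $\varpi$ on $\Omega$ with $\varpi(0)=0$, $\varpi(Z)\ge|Z|_\infty$ and compact sublevel sets. Unless stated otherwise, $\Omega=\R^{nN}$ and $\varpi(Z)=|Z|_\infty$.

\begin{Definition}\label{def:dss}
The platoon system \eqref{eq:err} is (disturbance) $\Linf$ string stable if there are $\alpha\in\mathcal{KL}$ and $\beta\in\mathcal K$ with the following property. For all $N$, $t_0\ge0$, $Z(t_0)\in\Omega$ and all bounded disturbances, the solution exists for all $t\ge t_0$ and
\[
\varpi(Z(t))\le\alpha\big(\varpi(Z(t_0)),t-t_0\big)+\beta(D).
\]
\end{Definition}

\begin{Remark}
For $\varpi=|\cdot|_\infty$ this is the property studied by \citet{BJ} and \citet{MRS}. With the choice of $\varpi$ made below for barriers, it also includes collision avoidance with a margin independent of $N$.
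\end{Remark}

\section{Results}\label{sec:results}

Our condition involves a stored energy $V_i(t,Z)$ and a dissipation rate $W_i(t,Z)$ for each vehicle, and an energy level $S_i(t,Z)$ for each link. All are nonnegative. The $V_i$ and $S_i$ are locally Lipschitz, and the $W_i$ are locally integrable along solutions. We set $W_0=W_{N+1}=0$.

\begin{Theorem}\label{thm:main}
Let $\sigma>0$, and let $\gamma\ge0$, $B\ge0$, $\Lambda>0$ be continuous nondecreasing functions on $[0,\infty)$ with $\gamma(0)=0$. Assume that, along the solutions of \eqref{eq:err} and for almost all $t$:
\begin{enumerate}
\item[\bf C1 -] $W_i\ge\sigma V_i$ for every vehicle, and $S_i\le V_{i-1}+V_i$ for every link;
\item[\bf C2 -] for every segment $I$,
\[
\frac{d}{dt}\sum_{i\in I}V_i\le-\sum_{i\in I}W_i+\gamma(D)\,\#I+\sum_{i\in\partial I}B(S_i)S_i ;
\]
\item[\bf C3 -] for one fixed sign $\varsigma\in\{1,-1\}$ and every link,
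\[
\varsigma\dot S_i\le\Lambda(S_i)\big(W_{i-2}+W_{i-1}+W_i+W_{i+1}+\gamma(D)\big);
\]
\item[\bf C4 -] $\int_0^\infty ds/\Lambda(s)=\infty$.
\end{enumerate}
For $R\ge0$, define $K(R)$, $\ell(R)$ and $\psi(R)$ by
\begin{equation}\label{eq:Kl}
\int_{36R}^{K(R)}\frac{ds}{\Lambda(s)}=37R,\qquad
\ell(R):=2+\frac{16}{\sigma}B(K(R))\big(36+37\Lambda(K(R))\big),\qquad
\psi(R):=8R\,\ell(R).
\end{equation}
Then, with $V^0:=\max_iV_i(t_0)$ and as long as the solution exists,
\begin{equation}\label{eq:est}
\max_iV_i(t)\le\psi\Big(\max\Big\{2\ell(V^0)V^0e^{-\sigma(t-t_0)/5},\ \frac{16\gamma(D)}{\sigma}\Big\}\Big).
\end{equation}
If, in addition, there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with
\begin{equation}\label{eq:sand}
\alpha_1(\varpi(Z))\le\max_iV_i(t,Z)\le\alpha_2(\varpi(Z)),
\end{equation}
then the platoon system is $\Linf$ string stable.
\end{Theorem}
\seeapp

No growth restriction is placed on $B$. Conditions {\bf C3} and {\bf C4} say that a link cannot go from a moderate level to a very high one (or back, if $\varsigma=-1$) unless much energy is dissipated nearby. The proof shows that there is not enough energy for this to happen at every link of a long segment. The links that stay at a moderate level then cut the platoon into pieces of bounded length, and these pieces exchange little energy.

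The next result shows that {\bf C4} is the exact requirement on $\Lambda$. The normalization $\Lambda\ge4$ is harmless, since replacing $\Lambda$ by $\max\{\Lambda,4\}$ preserves {\bf C3} and does not affect {\bf C4}.

\begin{Theorem}\label{thm:sharp}
Let $\Lambda:[0,\infty)\to[4,\infty)$ be nondecreasing and locally Lipschitz, with $\int_0^\infty ds/\Lambda(s)<\infty$. There is a platoon system \eqref{eq:model}, with $n=1$ and time-dependent couplings, that satisfies {\bf C1}, {\bf C2}, {\bf C3} (for both signs) and \eqref{eq:sand}, and is not $\Linf$ string stable. More precisely, there is $\bar D>0$ such that, for every $N$, some solution with $|Z(0)|_\infty\le\bar D$ and $D\le\bar D$ has $\sup_t|z_N(t)|\ge\bar D\sqrt{N/2}$.
\end{Theorem}
\seeapp

For contracting platoons, {\bf C3} and {\bf C4} need not be checked.

\begin{Corollary}\label{cor:contr}
Let $G$ be continuously differentiable in $Z\in\R^{nN}$. Assume that, for some $p\in(1,\infty)$, some $c\ne0$ and some continuous nondecreasing function $J$,
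\begin{equation}\label{eq:contr}
\mu_p\Big(\frac{\partial G}{\partial Z}\Big)\le-c^2,\qquad
\Big\|\frac{\partial G_i}{\partial z_j}\Big\|\le J\big(\max\{|z_i|,|z_j|\}\big)\quad\text{for }|i-j|=1,
\end{equation}
for all $t$ and $Z$. Then the platoon system is $\Linf$ string stable.
\end{Corollary}
\seeapp

For constant $J$, this corollary also follows from a routine estimate with exponential weights, and we claim no novelty for that case. The point is that $J$ is arbitrary.

\begin{Remark}\label{rem:MRS}
The hypotheses of Theorem~1 of \citet{MRS} give, with $\eps:=\max_i\eps_i$,
\begin{equation}\label{eq:MRS}
\mu_2\Big(\frac{\partial G_i}{\partial z_i}\Big)\le-c^2,\quad
\Big\|\frac{\partial G_i}{\partial z_{i-1}}\Big\|\le\bar J,\quad
\Big\|\frac{\partial G_i}{\partial z_{i+1}}\Big\|\le\eps\bar J,\quad
\bar c^2:=c^2-(1+\eps)\bar J>0 .
\end{equation}
By the inequality $2ab\le a^2+b^2$, these imply $\mu_2(\partial G/\partial Z)\le-\bar c^2$. They are thus a special case of \eqref{eq:contr}.

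The constants in \eqref{eq:est} are crude, but the explicit bound of that theorem is not lost. It reads $|Z(t)|_\infty\le\bar z(t)$, where $\dot{\bar z}=-\bar c^2\bar z+D$ and $\bar z(t_0)=|Z(t_0)|_\infty$. For a given solution, put $V_i:=(|z_i|-\bar z)_+^2$ and $V_0=V_{N+1}=0$. Then \eqref{eq:MRS} gives
\[
\dot V_i\le-2\bar c^2V_i+\bar J(V_{i-1}-V_i)+\eps\bar J(V_{i+1}-V_i).
\]
So {\bf C1}--{\bf C4} hold along this solution with $W_i=2\bar c^2V_i$, $S_i=V_{i-1}+V_i$, $\varsigma=1$, $\gamma=0$ and constant $B,\Lambda$. Estimate \eqref{eq:est} is proved one solution at a time, and here $V^0=0$. It gives $V_i\equiv0$, which is the bound in question.
\end{Remark}

We turn to second-order vehicles, where the couplings may be singular and contraction is not assumed. Let
\[
\dot q_i=v_i,\qquad m_i\dot v_i=\bar u_i+\bar d_i,
\]
with masses in a compact subset of $(0,\infty)$ and unconstrained inputs $\bar u_i$. The leader has position $q_0$ and continuously differentiable speed $v_0$. The desired gap in front of vehicle $i$ is $\delta_i>0$. The errors are
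\[
\xi_i:=q_i-q_0+\sum_{j\le i}\delta_j,\qquad \nu_i:=v_i-v_0,\qquad z_i:=(\xi_i,\nu_i),\qquad z_0:=0,
\]
and the spacing error is $e_i:=\xi_{i-1}-\xi_i=q_{i-1}-q_i-\delta_i$. We consider the protocols
\begin{equation}\label{eq:prot}
\begin{split}
\bar u_i&=m_i\dot v_0+\phi_i+g_i(e_i)-\eps_ig_{i+1}(e_{i+1}),\\
\phi_i&=K_i^+(\nu_{i-1}-\nu_i)+K_i^-(\nu_{i+1}-\nu_i)-b_i\nu_i+\pi_i(\xi_{i-1},\xi_i,\xi_{i+1}),
\end{split}
\end{equation}
with $g_{N+1}=0$, $K_N^-=0$ and $\xi_{N+1}:=0$. If $\dot v_0$ is bounded but unknown, the term $m_i\dot v_0$ can be dropped and counted as a disturbance.

We call $\phi_i$ the \emph{nominal protocol}. Its gains are nonnegative and uniformly bounded, and the functions $\pi_i$ vanish at $0$ and have a common global Lipschitz constant. Each $g_i$ is nondecreasing and locally Lipschitz, with $g_i(0)=0$ and potential $U_i(e):=\int_0^eg_i$. Either $g_i$ is defined on $\R$, or it is a \emph{barrier}: it is defined on $(-\delta_i,\infty)$ and $U_i(e)\to\infty$ as $e\downarrow-\delta_i$. The pairs $(g_i,\delta_i)$ are taken from a fixed finite list, in any order. We let $\Omega$ be the set where all $g_i(e_i)$ are defined, and
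\[
\varpi(Z):=\max_i\big(|z_i|^2+U_i(e_i)\big)^{1/2}.
\]
Without barriers, $\varpi$ is bounded by a class-$\mathcal K_\infty$ function of $|Z|_\infty$, so Definition~\ref{def:dss} is then the usual one.

\begin{Theorem}\label{thm:sym}
Assume that there are $\theta,\sigma_0>0$, and numbers $\kappa_i$ in a compact subset of $(0,\infty)$, such that $H_i:=\frac12m_i(\nu_i+\theta\xi_i)^2+\frac12\kappa_i\xi_i^2$ satisfies
\begin{equation}\label{eq:nom}
\frac{d}{dt}\sum_{i=1}^NH_i\le-\sigma_0|Z|_2^2\quad\text{on }\R^{2N},\text{ along the nominal dynamics }\dot\xi_i=\nu_i,\ m_i\dot\nu_i=\phi_i .
\end{equation}
If $\eps_i=1$ for all $i$, then the platoon controlled by \eqref{eq:prot} is $\Linf$ string stable. In particular, every gap protected by a barrier has a positive lower bound, and $|\bar u_i-m_i\dot v_0|$ has an upper bound. Both bounds depend on $\varpi(Z(t_0))$ and $D$, but not on $i$, $N$ or $t$.
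\end{Theorem}
\seeapp

The nominal protocol in this theorem may be asymmetric in both position and speed. Only the couplings $g_i$ have to be symmetric. For barriers, this restriction cannot be removed.

\begin{Theorem}\label{thm:asym}
Assume that every $g_i$ is a barrier with $g_i(e)\le Ce$ for $e\ge0$, and that $\eps_im_{i+1}/m_i\le\bar\eps<1$ for all $i<N$. Let $1<\lambda<2/(1+\bar\eps)$. For every nominal protocol in \eqref{eq:prot}, there is $w>0$, independent of $N$, with the following property. Consider the undisturbed solution with $\nu_1(0)=-w$ and all other initial errors zero. If it exists on $[0,1]$, then
\[
\max_{0\le t\le1}|\nu_N(t)|\ge\lambda^{N-1}w .
\]
Hence the platoon is not $\Linf$ string stable.
\end{Theorem}
\seeapp

\begin{Corollary}\label{cor:iff}
Let $\pi_i=-a_i\xi_i$, with the $a_i$ in a compact subset of $(0,\infty)$, and set $K_0^-=K_{N+1}^+=0$.
\begin{enumerate}
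\item[(a)] Condition \eqref{eq:nom} holds if $b_i+\frac12(K_i^++K_i^--K_{i+1}^+-K_{i-1}^-)\ge b_*>0$ for all $i$.
\item[(b)] Let the vehicles and their protocols be identical, with $a,b>0$, $0\le K^-\le K^+$, $\eps\in[0,1]$, and a barrier $g$ with $g(e)\le Ce$ for $e\ge0$. Then the platoon is $\Linf$ string stable if and only if $\eps=1$.
\end{enumerate}
\end{Corollary}
\seeapp

\begin{Remark}
In (b), arbitrarily weak leader gains suffice when $\eps=1$, and no leader gains suffice when $\eps<1$. The negative statement concerns the global property of Definition~\ref{def:dss}. The speed error $w$ in Theorem~\ref{thm:asym} is large, and the theorem says nothing about small perturbations.
\end{Remark}

\section{Analytical Validation}

We compare the results with the test \eqref{eq:MRS} on three examples. No simulations are used.

\paragraph{A saturating protocol.}
The bidirectional protocol tuned by \citet{MRS}, written per unit mass, is \eqref{eq:prot} with $m_i=\eps_i=1$, $g(e)=K_1\tanh(K_2e)$, $K^\pm=K_v$ and $\pi_i=-a\xi_i$. An interior diagonal block of its Jacobian has trace $-(2K_v+b)$, and the off-diagonal blocks have the eigenvalue $K_v$. After any linear change of coordinates common to all vehicles, \eqref{eq:MRS} therefore forces $c^2\le K_v+b/2$ and $\bar J\ge K_v$. It can hold only if $b>2K_v$. Theorem~\ref{thm:sym} and Corollary~\ref{cor:iff}(a) give string stability for all positive values of the five gains.

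\paragraph{A barrier.}
For $k>0$, let
\[
g(e)=k\Big(\frac1\delta-\frac1{\delta+e}\Big),\qquad U(e)=k\Big(\frac e\delta-\ln\Big(1+\frac e\delta\Big)\Big).
\]
The slope of $g$ is unbounded, so \eqref{eq:MRS} fails for all gains. A bound $U(e_i)\le\bar U$ gives $q_{i-1}-q_i\ge\delta\exp(-1-\bar U/k)$. An estimate of the total energy gives a value of $\bar U$ proportional to $N$, hence a guaranteed gap that is exponentially small in $N$. Theorem~\ref{thm:sym} gives a value of $\bar U$ independent of $N$.

As nominal protocol one can also take the saturating protocol with any asymmetry, provided that it passes \eqref{eq:MRS} in the coordinates $(\xi_i+\eta\nu_i,\nu_i)$ used by \citet{MRS}, with a common $\eta>0$. Indeed,
\[
(\xi+\eta\nu)^2+\nu^2=(1+\eta^2)(\nu+\theta\xi)^2+\frac{\xi^2}{1+\eta^2},\qquad\theta=\frac{\eta}{1+\eta^2},
\]
so \eqref{eq:nom} follows from Remark~\ref{rem:MRS}. Adding the barrier to such a design preserves string stability if $\eps=1$, and destroys it if the barrier has a common weight $\eps<1$.

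\paragraph{An exponentially growing coupling.}
Let $n=1$, $A>0$, $z_0=z_{N+1}=0$ and
\[
\dot z_i=-z_i+A(z_{i-1}-z_{i+1})+\sinh(z_{i-1}-z_i)+\sinh(z_{i+1}-z_i)+d_i .
\]
The Jacobian is unbounded, and for $A>3/2$ it is not row dominant even at the origin. However, the $A$-term is skew-symmetric and the $\sinh$ terms have a negative semidefinite Jacobian, so $\mu_2\le-1$. Corollary~\ref{cor:contr} applies for every $A$, with $J(r)=A+\cosh2r$.

\section{Conclusions}

Segment dissipation and an Osgood condition imply $\Linf$ string stability without dominance or global Lipschitz assumptions, and the Osgood condition is sharp for time-dependent couplings. For the barrier protocols of Corollary~\ref{cor:iff}(b), symmetry of the barrier is necessary and sufficient. We have not optimized the constants in \eqref{eq:est}, and we have not treated input constraints or delays. The proof uses the fact that a segment has at most two boundary links, so other topologies would need a further argument.

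\appendix
\section*{Appendix}
\section{Mathematical tools}\label{sec:tools}

The matrix measure $\mu_p(A)$ is the right derivative at $h=0$ of the operator norm of $\mathrm{Id}+hA$ induced by $|\cdot|_p$. The vector $|z|^{p-2}z$ is understood to be $0$ at $z=0$.

\begin{Lemma}\label{lem:mu}
If $1<p<\infty$ and $\mu_p(\partial G/\partial Z)\le-c^2$ everywhere, then for all $Z$ and $Y$,
\[
\sum_i|z_i-y_i|^{p-2}(z_i-y_i)^T\big(G_i(t,Z)-G_i(t,Y)\big)\le-c^2|Z-Y|_p^p .
\]
\end{Lemma}
\begin{proof}
Differentiating $|X+hAX|_p^p$ at $h=0$ gives $\sum_i|x_i|^{p-2}x_i^T(AX)_i\le\mu_p(A)|X|_p^p$. Take $X=Z-Y$, let $A$ be the Jacobian at $Y+sX$, and integrate over $s\in[0,1]$.
\end{proof}

\begin{Lemma}\label{lem:g}
For the couplings in \eqref{eq:prot}, there are a constant $C$ and a continuous nondecreasing function $J$ such that
\[
0\le U_i(e)\le eg_i(e),\qquad |g_i(e)|\le C\big(|e|+eg_i(e)\big),\qquad |g_i(e)|\le J\big(e^2+U_i(e)\big)|e| .
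\]
\end{Lemma}
\begin{proof}
The list of couplings is finite, so it suffices to treat one of them. The first claim follows from monotonicity. For the second, $g_i$ is Lipschitz on some interval $[-r,r]$, and $|g_i(e)|\le eg_i(e)/r$ outside it. For the third, $\{e:e^2+U_i(e)\le s\}$ is a compact interval inside the domain of $g_i$. The Lipschitz constant of $g_i$ on it is finite and nondecreasing in $s$, so it has a continuous nondecreasing majorant.
\end{proof}

\section{Proofs of the technical results}\label{sec:proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

By {\bf C4}, $K(R)$ is finite. The functions $K$ and $\ell$ are continuous and nondecreasing, and $\psi\in\mathcal K_\infty$. Since $\Lambda$ is nondecreasing, \eqref{eq:Kl} gives $K(R)\le R(36+37\Lambda(K(R)))$. Hence
\begin{equation}\label{eq:flux}
B(K(R))K(R)\le\sigma\ell(R)R/16 .
\end{equation}
Fix a solution; all times below lie in its interval of existence. Put $\tau:=3/\sigma$ and, for integers $L\ge1$,
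\[
M_L(t):=\frac1L\max\Big\{\sum_{i\in I}V_i(t):\ I\text{ is a segment with }\#I\le L\Big\}.
\]
Then $M_L\le\max_iV_i\le LM_L$, and $M_{L/2}\le2M_L$ for even $L$.

\begin{Lemma}\label{lem:step}
Let $R>0$, $R\ge16\gamma(D)/\sigma$, $L\ge\ell(R)$ and $t'\le t''\le t'+\tau$. If $M_L(t')\le R$, then
\[
M_L(t'')\le\big(3e^{-\sigma(t''-t')}+\tfrac5{16}\big)R .
\]
In particular $M_L(t'')\le4R$, and $M_L(t'')\le R/2$ if $t''=t'+\tau$.
\end{Lemma}
\begin{proof}
Define
\[
c_j:=V_j(t')+V_j(t'')+\int_{t'}^{t''}W_j\,dt,\qquad c_0=c_{N+1}=0 .
\]
Call link $i$ \emph{quiet} if $c_{i-2}+c_{i-1}+c_i+c_{i+1}\le36R$.

\emph{Step 1: quiet links carry little energy.}
Let link $i$ be quiet and let $F(s):=\int_0^sdr/\Lambda(r)$. By {\bf C1}, both $S_i(t')$ and $S_i(t'')$ are at most $36R$. Fix $t\in[t',t'']$ and divide {\bf C3} by $\Lambda(S_i)$. Integrate over $[t',t]$ if $\varsigma=1$, and over $[t,t'']$ if $\varsigma=-1$. In both cases
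\[
F(S_i(t))\le F(36R)+36R+\tau\gamma(D)\le F(36R)+37R=F(K(R)).
\]
So $S_i\le K(R)$ on $[t',t'']$, and \eqref{eq:flux} gives $B(S_i)S_i\le\sigma LR/16$ there.

\emph{Step 2: quiet links are close together.}
Let $I_0$ be a segment with $\#I_0\le L$. Extend it on each side until the boundary link on that side is quiet, or the end of the platoon is reached. Call the resulting segment $I$, and let $n_I:=\#I$. By {\bf C2} and Step~1, on $[t',t'']$,
\begin{equation}\label{eq:seg}
\frac d{dt}\sum_{i\in I}V_i\le-\sum_{i\in I}W_i+\sigma R\Big(\frac{n_I}{16}+\frac L8\Big).
\end{equation}
We claim that $n_I\le3L$. Suppose instead that $n_I>3L$. Covering $I$ with $\lceil n_I/L\rceil$ segments of size at most $L$ gives $\sum_IV_i(t')\le(n_I+L)R\le\frac43n_IR$. Integrating \eqref{eq:seg} then gives
\begin{equation}\label{eq:budget}
\sum_{j\in I}c_j\le2\sum_{i\in I}V_i(t')+3R\Big(\frac{n_I}{16}+\frac{n_I}{24}\Big)\le\Big(\frac83+\frac5{16}\Big)n_IR<3n_IR .
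\end{equation}
There are $n_I-1$ links with both vehicles in $I$. At most $L-1$ of them have both vehicles in $I_0$, and by construction none of the others is quiet. Discard the first and the last link inside $I$. Since $L\ge2$, there remain at least $n_I-L-2\ge n_I-2L>n_I/3$ links $i$ that are not quiet and have $i-2,\dots,i+1\in I$. Each $c_j$ enters the test for at most four links. Hence $4\sum_Ic_j>36R\,n_I/3$, which contradicts \eqref{eq:budget}.

\emph{Step 3: decay.}
Since $n_I\le3L$, we have $\sum_IV_i(t')\le3LR$. By \eqref{eq:seg} and $W_i\ge\sigma V_i$,
\[
\sum_{i\in I_0}V_i(t'')\le\sum_{i\in I}V_i(t'')\le3LRe^{-\sigma(t''-t')}+\tfrac5{16}LR .
\]
As $I_0$ was arbitrary, this proves the estimate. The last claim holds because $3e^{-3}+5/16<1/2$.
\end{proof}

We now iterate the lemma, first to reduce $R$ and then to reduce $L$. Fix any $\bar R>16\gamma(D)/\sigma$, and set $R_k:=\max\{2^{-k}V^0,\bar R\}$ and $t_k:=t_0+k\tau$. Let $L_k$ be the least power of two that is at least $\ell(R_k)$. Then $2\le L_k<2\ell(R_k)$ and $L_k\le L_0$. Since $M_{L_0}(t_0)\le R_0$, Lemma~\ref{lem:step} and induction give $M_{L_0}(t_k)\le R_k$ for all $k$.

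Fix $k$, and suppose that $M_L(t_m)\le R_k$ for a power of two $L\ge L_k$. Then $M_L(t_{m+1})\le R_k/2$, and so $M_{\max\{L/2,L_k\}}(t_{m+1})\le R_k$. Starting from $m=k$ and $L=L_0$, we obtain $M_{L_k}(t_m)\le R_k$ for all $m\ge k+j_k$, where $j_k:=\log_2(L_0/L_k)$. Using the lemma between consecutive times $t_m$, we conclude that
\begin{equation}\label{eq:levels}
\max_iV_i(t)\le4L_kR_k\le\psi(R_k)\qquad\text{for }t\ge t_{k+j_k}.
\end{equation}
For $k=0$ this holds for all $t\ge t_0$. In particular, $\max_iV_i(t)\le\psi(\bar R)$ if $V^0\le\bar R$.

If $V^0>\bar R$, put $j:=\log_2(L_0/2)$, so that $j_k\le j$ and $2^j<\ell(V^0)$. Given $t$, let $m:=\lfloor(t-t_0)/\tau\rfloor$ and $k:=(m-j)_+$. Then \eqref{eq:levels} applies at time $t$, and
\[
2^{-k}\le2^{j-m}\le2\ell(V^0)2^{-(t-t_0)/\tau}\le2\ell(V^0)e^{-\sigma(t-t_0)/5},
\]
because $(\ln2)/3>1/5$. In both cases, \eqref{eq:est} holds with $\bar R$ in place of $16\gamma(D)/\sigma$. Letting $\bar R$ decrease to this value proves \eqref{eq:est}.

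Under \eqref{eq:sand}, the solution stays in a sublevel set of $\varpi$. This set is compact in $\Omega$, so the solution exists for all $t\ge t_0$. Definition~\ref{def:dss} holds with
\[
\alpha(r,t)=\alpha_1^{-1}\Big(\psi\big(2\ell(\alpha_2(r))\alpha_2(r)e^{-\sigma t/5}\big)\Big),\qquad
\beta(D)=D+\alpha_1^{-1}\big(\psi(16\gamma(D)/\sigma)\big).
\]
This completes the proof.\qed

\subsection*{Proof of Theorem~\ref{thm:sharp}}

Consider the system
\[
\dot z_i=-z_i+a_iz_{i-1}-a_{i+1}z_{i+1}+d_i,\qquad
a_i:=\chi_i(t)\,\frac{\Lambda(\min\{z_{i-1}^2,z_i^2\})\,(z_{i-1}^2+z_i^2)}{8(1+|z_{i-1}z_i|)}\quad(2\le i\le N),
\]
with $a_1=a_{N+1}=0$. Each $\chi_i$ is the indicator of a time interval, chosen below. This system has the form \eqref{eq:model} with $y_i^*=0$.

Put $V_i=W_i=z_i^2$, $S_i=V_{i-1}+V_i$, $\sigma=1$ and $\gamma(D)=D^2$. Then {\bf C1} and \eqref{eq:sand} hold. With $\Phi_i:=2a_iz_{i-1}z_i$,
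\[
\dot V_i=-2V_i+2z_id_i+\Phi_i-\Phi_{i+1},\qquad|\Phi_i|\le\tfrac14\Lambda(\min\{V_{i-1},V_i\})S_i .
\]
Summing over a segment gives {\bf C2} with $B=\Lambda$. Also,
\[
|\dot S_i|\le3S_i+2D^2+|\Phi_{i-1}|+|\Phi_{i+1}|\le3S_i+2D^2+\tfrac14\Lambda(S_i)\sum_{j=i-2}^{i+1}W_j .
\]
Since $\Lambda\ge4$, this gives {\bf C3} for both signs.

We now build a pulse that collects the energy of each vehicle it passes. Let
\[
\Theta:=\int_0^\infty\frac{ds}{\Lambda(s)},\qquad\bar D^2:=6(\pi+8\Theta),\qquad E_i:=\frac{i+1}2\bar D^2,\qquad t_i:=\frac12\ln\frac{i+2}3\quad(i\ge1).
\]
Take $z_i(0)=\bar D$ for all $i$, and $d_1=0$. For $i\ge2$, take $d_i=\bar D$ before time $t_{i-1}$ and $d_i=0$ afterwards. The interval on which $\chi_i=1$ will lie in $[t_{i-1},t_i]$, so $z_i=\bar D$ up to time $t_{i-1}$.

We show by induction that $z_i(t_i)=\sqrt{E_i}$. This holds for $i=1$. Assume it for $i-1$. On $[t_{i-1},t_i]$ only link $i$ can be active. Writing $(z_{i-1},z_i)=\varrho(\cos\varphi,\sin\varphi)$, we have $\dot\varrho=-\varrho$, $\dot\varphi=a_i$ and $\varphi(t_{i-1})\in(0,\pi/2)$. On this interval, $\varrho^2$ decreases from $E_{i-1}+\bar D^2$ to $E_i$.

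Keep $\chi_i=1$ from time $t_{i-1}$ until $\varphi$ reaches $\pi/2$. For fixed $\varphi$, the rate $a_i$ is nondecreasing in $\varrho$. While $\varrho^2\ge E_i$, the time needed is therefore at most
\[
\int_0^{\pi/2}\frac{8(1+E_i\sin\varphi\cos\varphi)}{E_i\,\Lambda(E_i\min\{\sin^2\varphi,\cos^2\varphi\})}\,d\varphi
\le\frac8{E_i}\Big(\frac\pi8+\int_0^{E_i/2}\frac{ds}{\Lambda(s)}\Big)\le\frac{\pi+8\Theta}{E_i}.
\]
The time available is $t_i-t_{i-1}\ge1/(2(i+2))$, and $E_i/(2(i+2))\ge3\bar D^2/16>\pi+8\Theta$. So the rotation ends before $t_i$, and $z_i(t_i)=\sqrt{E_i}$. The switching times do not depend on $N$. Finally, $z_N(t_N)=\bar D\sqrt{(N+1)/2}$.\qed

\subsection*{Proof of Corollary~\ref{cor:contr}}

We omit the argument $t$. Put $V_i:=|z_i|^p$, $S_i:=V_{i-1}+V_i$ and $P_i(Z):=-|z_i|^{p-2}z_i^TG_i(Z)$. Choose $\lambda\in(0,1)$ with $c^2(1-\lambda)^p-2\lambda J(1)\ge c^2/2$, and let $\kappa:=\lambda\min\{1,p-1\}$. We first prove that, for every $Z$,
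\begin{equation}\label{eq:extra}
\sum_i\Big(P_i(Z)-\frac{\kappa\,(P_i(Z))_+}{1+|z_i|}\Big)\ge\frac{c^2}2|Z|_p^p .
\end{equation}

Let $y_i:=\lambda_iz_i$, where $\lambda_i:=\lambda/(1+|z_i|)$ if $P_i(Z)>0$ and $\lambda_i:=0$ otherwise. Then $|y_i|\le1$ and $|y_i|\le\lambda|z_i|$. We have $z_i^TG_i(Y^{\{i\}})\le0$. If $y_i\neq0$, this follows from Lemma~\ref{lem:mu} applied to $Y^{\{i\}}$ and $0$; otherwise it follows from $G_i(0)=0$. By the second bound in \eqref{eq:contr}, with $z_0=z_{N+1}=0$,
\[
z_i^TG_i(Y)\le\lambda J(1)|z_i|\big(|z_{i-1}|+|z_{i+1}|\big).
\]
Lemma~\ref{lem:mu} applied to $Z$ and $Y$, together with H\"older's inequality, now gives
\[
\sum_i(1-\lambda_i)^{p-1}P_i(Z)\ge\big(c^2(1-\lambda)^p-2\lambda J(1)\big)|Z|_p^p\ge\frac{c^2}2|Z|_p^p .
\]
Since $(1-\lambda_i)^{p-1}\le1-\min\{1,p-1\}\lambda_i$, this implies \eqref{eq:extra}.

Set $\sigma:=pc^2/4$ and $W_i:=\sigma V_i+p\kappa(P_i)_+/(1+|z_i|)$. Then {\bf C1} and \eqref{eq:sand} hold. By Young's inequality, with $\gamma(D)=CD^p$,
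\begin{equation}\label{eq:young}
|\dot V_i+pP_i(Z)|\le p|z_i|^{p-1}D\le\sigma V_i+\gamma(D).
\end{equation}

Apply \eqref{eq:extra} to $Z^I$. The terms with $i\notin I$ vanish. For $i\in I$, the values $P_i(Z^I)$ and $P_i(Z)$ differ only at the ends of $I$, and \eqref{eq:contr} gives
\[
\sum_{i\in I}|P_i(Z^I)-P_i(Z)|\le\sum_{i\in\partial I}J(S_i^{1/p})S_i .
\]
Each summand in \eqref{eq:extra} is a $1$-Lipschitz function of $P_i$. Hence
\[
p\sum_{i\in I}P_i(Z)\ge\sum_{i\in I}(W_i+\sigma V_i)-p\sum_{i\in\partial I}J(S_i^{1/p})S_i .
\]
With \eqref{eq:young}, this gives {\bf C2} for $B(s)=pJ(s^{1/p})$.

Finally, \eqref{eq:young} gives
\[
-\dot V_i\le p(P_i)_++\sigma V_i+\gamma(D)\le(1+|z_i|)W_i/\kappa+\gamma(D).
\]
So {\bf C3} holds with $\varsigma=-1$ and $\Lambda(s)=(2+s^{1/p})/\kappa$. This function satisfies {\bf C4}, and Theorem~\ref{thm:main} applies.\qed

\subsection*{Proof of Theorem~\ref{thm:sym}}

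Write $s_i:=\nu_i+\theta\xi_i$, $g_i:=g_i(e_i)$ and $U_i:=U_i(e_i)$. Recall that $s_0=0$ and $g_{N+1}=0$. The disturbance in \eqref{eq:err} is $d_i=(0,\bar d_i/m_i)$, so $|\bar d_i|\le CD$. The derivative of $H_i$ along the nominal dynamics is
\[
\Gamma_i(Z):=s_i(\phi_i+\theta m_i\nu_i)+\kappa_i\xi_i\nu_i .
\]
Along the full dynamics,
\begin{equation}\label{eq:HU}
\dot H_i=\Gamma_i+s_i(g_i-g_{i+1}+\bar d_i),\qquad\dot U_i=g_i(s_{i-1}-s_i)-\theta e_ig_i .
\end{equation}
Define
\[
V_i:=H_i+U_i,\qquad S_i:=H_{i-1}+H_i+U_i,\qquad W_i:=\tfrac12\sigma_0|z_i|^2+\theta e_ig_i .
\]
The forms $H_i$ are uniformly equivalent to $|z_i|^2$. Hence \eqref{eq:sand} holds, and Lemma~\ref{lem:g} gives {\bf C1} for some $\sigma>0$. Choose $\gamma(D)=CD^2$ so that $|s_i\bar d_i|\le\frac12\sigma_0|z_i|^2+\gamma(D)$.

To prove {\bf C2}, apply \eqref{eq:nom} at the point $Z^I$. Since $\Gamma_i(Z^I)=0$ for $i\notin I$, and $\phi_i$ is Lipschitz,
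\[
\sum_{i\in I}\Gamma_i(Z)\le-\sigma_0\sum_{i\in I}|z_i|^2+C\sum_{i\in\partial I}|z_{i-1}||z_i| .
\]
By \eqref{eq:HU},
\[
\dot V_i=\Gamma_i-\theta e_ig_i+s_{i-1}g_i-s_ig_{i+1}+s_i\bar d_i .
\]
The third and fourth terms telescope, so
\[
\frac d{dt}\sum_{i\in I}V_i\le-\sum_{i\in I}W_i+\gamma(D)\,\#I+\sum_{i\in\partial I}\big(C|z_{i-1}||z_i|+|s_{i-1}g_i|\big).
\]
The quantities $|z_{i-1}|^2$, $|z_i|^2$ and $e_i^2+U_i$ are at most $CS_i$. The third bound of Lemma~\ref{lem:g} thus gives {\bf C2} with $B(s)=C(1+J(Cs))$.

To prove {\bf C3}, use \eqref{eq:HU} again:
\[
\dot S_i=\Gamma_{i-1}+\Gamma_i-\theta e_ig_i+s_{i-1}g_{i-1}-s_ig_{i+1}+s_{i-1}\bar d_{i-1}+s_i\bar d_i .
\]
The terms with $\Gamma$ or $\bar d$ are at most $C(\sum_{j=i-2}^{i+1}W_j+\gamma(D))$, and $-\theta e_ig_i\le0$. By the second bound of Lemma~\ref{lem:g},
\[
|s_{i-1}g_{i-1}|\le C|s_{i-1}||e_{i-1}|+C|s_{i-1}|\,e_{i-1}g_{i-1}\le C(W_{i-2}+W_{i-1})+C\sqrt{S_i}\,W_{i-1}.
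\]
In the same way, $|s_ig_{i+1}|\le C(W_i+W_{i+1})+C\sqrt{S_i}\,W_{i+1}$. So {\bf C3} holds with $\varsigma=1$ and $\Lambda(s)=C(1+\sqrt s)$, which satisfies {\bf C4}. Theorem~\ref{thm:main} gives string stability.

In particular, $|z_i|^2+U_i\le(\alpha(\varpi(Z(t_0)),0)+\beta(D))^2$ at all times. This confines $e_i$ to a compact subset of the domain of $g_i$. As the list of couplings is finite, the bounds on the gaps and on the inputs follow.\qed

\subsection*{Proof of Theorem~\ref{thm:asym}}

Assume that the solution exists on $[0,1]$. Let $y_i:=-\xi_i$ be the backward displacement, and let $r_i:=y_{i-1}-y_i=-e_i<\delta_i$ be the compression. Define
\[
P_i(r):=\frac{(-g_i(-r))_+}{m_i},\qquad Q_i(r):=\int_0^rP_i,\qquad A_i(t):=\int_0^tP_i(r_i(s))\,ds,\qquad\hat\eps_i:=\frac{\eps_im_{i+1}}{m_i},
\]
with $A_{N+1}=0$ and $\hat\eps_N=0$. Each $P_i$ is nonnegative and nondecreasing, and it vanishes for $r\le0$.

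Integrate the equation of motion once. As $y(0)=0$, the speed terms of $\phi_i$ integrate to a linear combination of $y_{i-1},y_i,y_{i+1}$. The term $\pi_i$ and the positive parts of $g_i$ and $g_{i+1}$ are linearly bounded in these variables. Hence, for $t\le1$,
\begin{equation}\label{eq:int}
\dot y_i=w\,\mathbf 1_{i=1}+A_i-\hat\eps_iA_{i+1}+R_i,\qquad
|R_i(t)|\le C_0\max_{s\le t}\max_{|j-i|\le1}|y_j(s)|,
\end{equation}
where $C_0$ does not depend on $w$.

\emph{Constants.}
Let $\delta$ be the largest desired gap in the list, and let $4\rho$ be the smallest. Fix $\lambda'$ with $\lambda<\lambda'<2/(1+\bar\eps)$, and put
\[
c_0:=\frac12\Big(1-\frac{(1+\bar\eps)\lambda'}2\Big),\quad\eta:=\frac{c_0\rho}{16},\quad
\bar P:=\sup P_i(2\rho),\quad\bar Q:=\sup Q_i(\delta_i-\eta),\quad C_1:=\bar P+\frac{8C_0\delta}{1-\bar\eps}.
\]
The suprema run over all $i$ and $N$, and they are finite. Choose $t_*\in(0,1]$ with $(\bar P+C_0\rho)t_*\le\rho/2$ and $C_0t_*\le(1-\bar\eps)/2$. Then choose $w$ so large that
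\begin{equation}\label{eq:w}
\zeta:=\sup_{k\ge1}\frac{C_1k}{\lambda^{k-1}w}\le\min\Big\{\frac14,\frac{\rho}{16\delta},\frac{c_0}2,\lambda'-\lambda\Big\},\qquad
\sum_{k\ge1}\frac{4\delta}{\lambda^{k-1}w}<t_*,\qquad\frac{4\delta\bar Q}{c_0w^2}<\frac\rho8 .
\end{equation}
None of these choices depends on $N$.

Let $T_1:=0$. For $2\le k\le N$, let $T_k$ be the first time in $[0,1]$ at which $\max_{j\ge k}|y_j|=\rho$, or $\infty$ if there is none. These times are nondecreasing in $k$. We prove by induction that
\begin{equation}\label{eq:ind}
T_k\le\sum_{j<k}\frac{4\delta}{\lambda^{j-1}w},\qquad w_k:=\dot y_k(T_k)\ge\lambda^{k-1}w,\qquad|y_j(T_k)|\le\frac\rho2\quad\text{for }j>k.
\end{equation}
The case $k=N$ proves the theorem, and the case $k=1$ is clear. Assume \eqref{eq:ind} for some $k<N$, and put $T:=\min\{T_{k+1},t_*\}\ge T_k$.

\emph{Step 1: bounds on $[0,T]$.}
For $j\ge k+1$ we have $|y_j|\le\rho$. For $j\ge k+2$ it follows that $r_j\le2\rho$ and $0\le A_j\le\bar P$. By \eqref{eq:int},
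\begin{equation}\label{eq:rest}
|y_j|\le(\bar P+C_0\rho)t_*\le\rho/2\qquad\text{for }j\ge k+2 .
\end{equation}
Since $y_j<y_{j+1}+\delta$, every $y_j$ is at most $\rho+k\delta\le2k\delta$.

For a lower bound, let $M:=\max_j\max_{[0,T]}|y_j|$. Put $\omega_{jj}:=1$ and $\omega_{jl}:=\hat\eps_j\cdots\hat\eps_{l-1}\le\bar\eps^{\,l-j}$ for $l>j$. By \eqref{eq:int},
\[
\sum_{l\ge j}\omega_{jl}\dot y_l=w\,\mathbf 1_{j=1}+A_j+\sum_{l\ge j}\omega_{jl}R_l\ge-\frac{C_0M}{1-\bar\eps}.
\]
Integrating and using the upper bound gives $y_j\ge-2k\delta\bar\eps/(1-\bar\eps)-M/2$. Hence $M\le4k\delta/(1-\bar\eps)$, and $|R_j|\le4C_0k\delta/(1-\bar\eps)$ for all $j$.

\emph{Step 2: duration of the encounter between vehicles $k$ and $k+1$.}
On $[T_k,T]$, put $A(t):=A_{k+1}(t)-A_{k+1}(T_k)\ge0$ and $E:=C_1k\le\zeta w_k$. We have $A_{k+1}(T_k)\le\bar P$, because $r_{k+1}\le2\rho$ on $[0,T_k]$. Also, $A_k$ is nondecreasing and $0\le A_{k+2}\le\bar P$. So \eqref{eq:int} and Step~1 give
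\begin{equation}\label{eq:two}
\dot y_k\ge w_k-\bar\eps A-E,\qquad|\dot y_{k+1}-A|\le E .
\end{equation}
Thus $y_k+\bar\eps y_{k+1}$ grows at a rate of at least $w_k-2E\ge w_k/2$. It is at least $-2\rho$ at time $T_k$, and it stays below $\delta+2\rho$. Since $4\rho\le\delta$,
\begin{equation}\label{eq:dur}
T-T_k\le4\delta/w_k .
\end{equation}
By \eqref{eq:w} and \eqref{eq:ind}, $T<t_*$, so $T=T_{k+1}$. Together with \eqref{eq:rest}, this proves the first and third claims of \eqref{eq:ind} for $k+1$. It also shows that $|y_{k+1}(T)|=\rho$.

By \eqref{eq:two} and \eqref{eq:dur}, the increment of $y_{k+1}$ over $[T_k,T]$ differs from $\int_{T_k}^TA\,dt$ by at most $4\delta\zeta\le\rho/4$. Since $A\ge0$ and $|y_{k+1}(T_k)|\le\rho/2$, the value $y_{k+1}(T)=-\rho$ is impossible. So the increment is at least $\rho/2$, and
\begin{equation}\label{eq:low}
\int_{T_k}^TA\,dt\ge\rho/4 .
\end{equation}

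\emph{Step 3: amplification.}
Suppose that $A(T)\le\lambda'w_k$. By \eqref{eq:two} and $\dot A=P_{k+1}(r_{k+1})\ge0$,
\[
\frac d{dt}Q_{k+1}(r_{k+1})=\dot A\,\dot r_{k+1}\ge\dot A\big(w_k-2E-(1+\bar\eps)A\big).
\]
Integrate from $T_k$, and use $Q_{k+1}\ge0$ and $A\le\lambda'w_k$. This gives
\[
Q_{k+1}(r_{k+1})\ge A\Big(w_k-2E-\frac{1+\bar\eps}2A\Big)\ge(2c_0-2\zeta)w_kA\ge c_0w_kA .
\]
On the other hand, $P_{k+1}$ is nondecreasing, so $Q_{k+1}(r)\le\bar Q+\eta P_{k+1}(r)$ for all $r<\delta_{k+1}$. Therefore $c_0w_kA\le\bar Q+\eta\dot A$ on $[T_k,T]$. Integrating and using \eqref{eq:dur}, \eqref{eq:w} and $\lambda'<2$, we get
\[
\int_{T_k}^TA\,dt\le\frac{4\delta\bar Q}{c_0w_k^2}+\frac{\eta\lambda'}{c_0}<\frac\rho4 ,
\]
which contradicts \eqref{eq:low}. So $A(T)>\lambda'w_k$, and \eqref{eq:two} gives $w_{k+1}\ge(\lambda'-\zeta)w_k\ge\lambda w_k$. The induction is complete.

Finally, $\varpi(Z(0))=w$ for every $N$. Either a solution fails to exist, or the errors are unbounded in $N$. In both cases Definition~\ref{def:dss} is violated.\qed

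\subsection*{Proof of Corollary~\ref{cor:iff}}

(a) Let $F_i:=\phi_i+a_i\xi_i$, which is linear in $\nu_{i-1},\nu_i,\nu_{i+1}$. With $\kappa_i:=a_i-\theta^2m_i$, the derivative of $H_i$ along the nominal dynamics is
\[
\Gamma_i=\nu_iF_i+\theta\big(m_i\nu_i^2+\xi_iF_i-a_i\xi_i^2\big).
\]
Since $\nu_i(\nu_j-\nu_i)\le(\nu_j^2-\nu_i^2)/2$, the hypothesis gives $\sum_i\nu_iF_i\le-b_*\sum_i\nu_i^2$. By Young's inequality, the terms in parentheses sum to at most $C\sum_i\nu_i^2-\frac12\sum_ia_i\xi_i^2$. Choose $\theta>0$ with $\theta C\le b_*/2$ and $\theta^2m_i\le a_i/2$ for all $i$. Then \eqref{eq:nom} holds.

(b) The hypothesis of (a) holds with $b_*=b$; at $i=N$ this uses $K^-\le K^+$. If $\eps=1$, apply Theorem~\ref{thm:sym}. If $\eps<1$, apply Theorem~\ref{thm:asym} with $\bar\eps=\eps$.\qed

\end{document}
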